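# Bounded Motion as Position Information: Unaided Inertial Navigation and IMU Self-Calibration on Randomly Perturbed Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a vehicle whose only sensor is an uncalibrated inertial measurement unit (IMU). The only position information is that the vehicle stays in some bounded region, of unknown size and location. Gravity is uniform and of known magnitude. The motion is an arbitrary bounded smooth trajectory plus an arbitrarily small random perturbation that excites all six degrees of freedom. We show that a batch observer which merely keeps the dead-reckoned path bounded converges globally and almost surely from noise-free data. The six IMU channels may be any unknown bi-Lipschitz function of the angular velocity and the specific force. The observer recovers these signals, the body-frame velocity and the vertical direction, up to a choice of body axes and a mirror image. When the sensor errors are constant biases, the errors after time $T$ are, up to logarithms, of order $T^{-5/2}$ for the gyro bias, $T^{-3/2}$ for the accelerometer bias and the attitude, and $T^{-3/4}$ for the velocity, modulo the initial heading. The first two exponents are sharp for this observer. A bound on the speed alone still determines the biases and the attitude. The perturbation cannot be dropped: some periodic motions remain ambiguous even with a magnetometer and a persistently exciting position output.

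## 1 Introduction

### 1.1 Motivation

An inertial navigation system integrates the readings of an IMU. Errors in the calibration and in the initial state make the result drift, and the usual remedy is an aiding sensor. Berkane, Tayebi and de Marco (2021) studied how little this sensor needs to say about the position $p$. They model it as a linear output $y=C_p(t)p$, which covers satellite fixes, ranges, bearings and altitude, and they require persistent excitation of $C_p$.

We go to the end of this scale and remove the sensor. We keep only the knowledge that the vehicle does not escape to infinity, as is the case for any indoor robot or handheld device. Drift then becomes a measurement, since a calibration that sends the dead-reckoned vehicle far away must be wrong. The question is whether *every* wrong calibration, in a possibly infinite-dimensional family, is exposed in this way along a single trajectory.

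### 1.2 Prior Works

Existing convergence proofs for navigation observers rely on aiding. This includes the semi-global designs with gyro bias of Grip et al. (2013) and Berkane et al. (2021). It also includes the almost global designs for an unbiased IMU of van Goor et al. (2023), who use position, and Sifour et al. (2025), who use one range and a magnetometer. Observability of IMU errors has been studied with a camera (Yang et al., 2023) and during alignment with known velocity (Wu et al., 2012). Calibration without equipment usually uses intervals of rest (Tedaldi et al., 2014).

The use of confinement as information is an established engineering idea, and it is the closest earlier work. Li et al. (2012) and Xue et al. (2022) calibrate a handheld IMU by feeding pseudo-observations to a Kalman filter. Solin et al. (2018) add a pseudo-measurement of the speed. Bryne et al. (2015) use the zero mean of a ship's heave, and Laidig and Seel (2023) extract gravity by low-pass filtering in a gyro-stabilized frame. Recent learned odometry is trained without position labels (Qiao et al., 2026; Qiu et al., 2026). To our knowledge, none of these works proves that confinement determines the calibration and the state, globally or at any rate.

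Several ideas in the proofs come from elsewhere. The motion model is in the spirit of smoothed analysis (Spielman and Teng, 2004). Turning a bounded cocycle into a function of the state goes back to Gottschalk and Hedlund (1955), and comparing control systems through their Lie brackets to Krener (1973). Philipona et al. (2003) proposed inferring the rigid-motion group from uninterpreted sensors.

### 1.3 Contributions and Paper Organization

For the randomly perturbed motions of Assumption 1, we prove the following.

1. On bounded motions, the only continuous injective recalibrations that keep dead reckoning bounded are rotations of the body axes and a mirror symmetry, on the set of inputs that keep recurring (Theorem 3). This yields a globally convergent observer, for noise-free data, that needs no aiding sensor and no parametric IMU model (Theorem 1).
2. For constant gyro and accelerometer biases we obtain finite-time error bounds, under a bound on either the position or the speed (Theorem 2). The exponents for the biases and the attitude are sharp for the observer (Proposition 1). Corollaries treat bounded noise and, for motions with a mean position, the position itself.
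3. Without the perturbation the problem can be unsolvable, even with the sensors and assumptions of Berkane et al. (2021). Their main theorem therefore needs a further hypothesis when $C_p$ is time-varying (Proposition 2).

Section 2 collects the tools and Section 3 states the problem. Section 4 presents the observer, its convergence and the observability analysis. Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_1,e_2,e_3$ for the standard basis of $\mathbb R^3$, and $[x]_\times y=x\times y$. For $\|\eta\|<\pi$, the invertible matrix $J(\eta)$ is defined by $\frac{d}{dt}e^{[\eta]_\times}=[J(\eta)\dot\eta]_\times e^{[\eta]_\times}$. The variance of a random vector is $\operatorname{Var}M=\mathbb E\|M-\mathbb EM\|^2$. The letter $C$ denotes constants that may change from line to line. We use four standard facts.

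**(F1)** Suppose $\|d\|\le D$ and $\|\ddot d-c\|\le\delta$ on an interval of length $T$, with $c$ constant. Then
$$\|c\|\le\delta+16D/T^2,\qquad \|\dot d\|\le2\sqrt{D(2\delta+16D/T^2)}.$$
The first bound follows from a second difference of step $T/2$. The second follows from Taylor's formula.

**(F2)** Let a family of smooth vector fields on a connected manifold span, with its brackets, every tangent space. For any points $y_0,y$ there are fields $X_1,\dots,X_m$ of the family and $s^*\in\mathbb R^m$ such that $s\mapsto e^{s_mX_m}\circ\dots\circ e^{s_1X_1}(y_0)$ is defined near $s^*$ and is a submersion at $s^*$ with value $y$ (the orbit theorem; Agrachev and Sachkov, 2004, Chapter 5).

**(F3)** If $M$ is a sum of independent random vectors in $\mathbb R^3$ of norm at most $\kappa$, then $\mathbb P(\|M-z\|\le r)\le C(r+\kappa)/\sqrt{\operatorname{Var}M}$ for all $z$ and $r$. This is the Berry–Esseen theorem (Feller, 1971, Section XVI.5) applied to a coordinate of largest variance.

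**(F4)** If a function of $n$ independent variables changes by at most $\kappa$ when one variable changes, its variance is at most $n\kappa^2$ (the Efron–Stein inequality; Boucheron et al., 2013, Chapter 3).

## 3 Problem Formulation

The state $x=(p,v,R)\in\mathbb R^3\times\mathbb R^3\times\mathbb{SO}(3)$ obeys
$$\dot p=v,\qquad \dot v=ge_3+Ra,\qquad \dot R=R[\omega]_\times, \tag{1}$$
where $g>0$ is known. The input $u=(\omega,a)\in\mathbb R^6$ consists of the angular velocity and the specific force in the body frame.

Fix $\rho\in(0,1]$, as small as desired. Let $\mathcal D_1$ be the set of $\xi:[0,1]\to\mathbb R^3$ such that $\dot\xi$ is $\rho$-Lipschitz and $\xi,\dot\xi$ vanish at both ends. Let $\mathcal D_2$ be the set of $\rho$-Lipschitz $\eta:[0,1]\to\mathbb R^3$ that vanish at both ends. Their metrics are the $L^1$ distances of $\ddot\xi$ and of $\dot\eta$, respectively.

**Assumption 1 (Motion).** One has $p=p_0+\xi$ and $R=e^{[\eta]_\times}R_0$. The nominal motion $(p_0,R_0)$, with angular velocity $\omega_0$, is deterministic. The signals $\dot p_0,\ddot p_0,\omega_0$ are bounded by $c_0$ and $c_0$-Lipschitz. The restrictions of $\xi$ and $\eta$ to the intervals $[i,i+1]$, $i=0,1,\dots$, are all independent, with fixed laws of full support in $\mathcal D_1$ and $\mathcal D_2$.

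**Assumption 2 (Confinement).** $\|p_0(t)\|\le c_0$ for all $t\ge0$.

The unit of time is arbitrary, and the laws may be carried by smooth functions. The nominal motion needs no excitation, recurrence or intervals of rest. The observer knows none of $p_0$, $R_0$, $c_0$, $\rho$ or the laws. The input is
$$\omega=\omega_0+R^\top J(\eta)\dot\eta,\qquad a=R^\top(\ddot p_0+\ddot\xi-ge_3), \tag{2}$$
where we fix versions of $\ddot\xi$ and $\dot\eta$ that are bounded by $\rho$ everywhere.

The only measurement is
$$z(t)=\Phi(u(t))\in\mathbb R^6, \tag{3}$$
with $\Phi$ unknown. Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be given sets of continuous injective maps $\mathbb R^6\to\mathbb R^6$, each compact for locally uniform convergence.

**Assumption 3 (Sensor).** The map $\Phi$ is continuous and has a left inverse in some $\mathcal F_k$.

Two choices are of interest.

- In the *nonparametric model*, $\mathcal F_k$ is the set of $k$-bi-Lipschitz maps $F$ with $\|F(0)\|\le k$. Every bi-Lipschitz $\Phi$ is then allowed. This includes biases, scale factors, nonlinearities and arbitrary invertible mixing of the gyro and accelerometer channels.
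- In the *bias model*, $z=u+b$ with a constant $b=(b_\omega,b_a)$, and $\mathcal F_k=\{z\mapsto z-\hat b:\|\hat b\|\le k\}$.

Translations and rotations about $e_3$ do not change $u$. The quantities invariant under them are the body-frame gravity and velocity,
$$\varsigma(x)=(\gamma,w):=(gR^\top e_3,\;R^\top v).$$
The nonparametric model has further symmetries. Let $O\in\mathbb{SO}(3)$ and $\lambda=\pm1$, and pick $Q\in\mathbb{SO}(3)$ with $Qe_3=\lambda e_3$. Then
$$x^\sharp=(\lambda Qp,\;\lambda Qv,\;QRO^\top) \tag{4}$$
solves (1) with input $(O\omega,\lambda Oa)$, and $\varsigma(x^\sharp)=(\lambda O\gamma,\lambda Ow)$. The rotation $O$ renames the body axes, and $\lambda=-1$ gives the mirror image of the motion. Both can be absorbed into $\Phi$.

The objective is to recover $u$ and $\varsigma$ from $z$, up to these symmetries.

## 4 Main Results

### 4.1 Observer Design

Call a pair $(F,\hat x)$ *$k$-feasible on $[0,T]$* if $F\in\mathcal F_k$, the trajectory $\hat x=(\hat p,\hat v,\hat R)$ solves (1) with input $\hat u=F(z)$, and
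$$\|\hat p(t)\|\le k\quad\text{for all }t\in[0,T]. \tag{5}$$
The initial state $\hat x(0)$ is free.

> At time $T$, the observer finds the least integer $k$ for which a $k$-feasible pair exists, and returns any such pair.

The observer has no gains and no initial guess. It is a batch search, finite-dimensional in the bias model. Under Assumptions 1–3, the true calibration and trajectory are feasible for some fixed $k$, so the integer selected stays bounded.

### 4.2 Estimation Errors and Convergence Analysis

Write $(\hat\gamma,\hat w)=\varsigma(\hat x)$. For $\ell>0$, define the error over the last $\ell$ time units by
$$\mathcal E_\ell(T)=\min_{O,\lambda}\ \sup_{T-\ell\le t\le T}\Big(\|\hat u-(O\omega,\lambda Oa)\|+\|\hat\gamma-\lambda O\gamma\|+\|\hat w-\lambda Ow\|\Big).$$

**Theorem 1.** *Under Assumptions 1 and 2, the following holds almost surely. For every sensor satisfying Assumption 3 and every $\ell>0$, one has $\mathcal E_\ell(T)\to0$ as $T\to\infty$.*

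*Proof.* See Appendix A. ∎

By integration, the rotation and displacement of the vehicle over any fixed horizon are also recovered, up to the same symmetries.

In the bias model the convergence is quantitative and holds over the whole past. Put $\tilde b=b-\hat b$ and
$$\delta_j(T)=(\log T)^{j+3/2}\,T^{-j-1/2},\qquad j\in\{0,1\}.$$

**Theorem 2.** *Consider the bias model under Assumption 1, and fix $k\ge\|b\|$. There are $C,T_0$, depending only on $k,c_0,g,\rho$ and the perturbation laws, such that for each integer $T\ge T_0$ the following holds with probability at least $1-CT^{-3}$. Let $\|\hat b\|\le k$, and let $\hat x$ be any solution of (1) on $[0,T]$ with input $z-\hat b$.*

*(i) If Assumption 2 holds and $\|\hat p\|\le k$ on $[0,T]$, there is a rotation $Q$ about $e_3$ such that*
$$T\|\tilde b_\omega\|+\|\tilde b_a\|+\sup_{[0,T]}\|\hat R-QR\|\le C\delta_1(T), \tag{6}$$
$$\sup_{[0,T]}\|\hat v-Qv\|\le C\sqrt{\delta_1(T)}. \tag{7}$$

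*(ii) If $\|\hat v\|\le k$ on $[0,T]$, then (6) holds with $\delta_0$ in place of $\delta_1$. Assumption 2 is not needed.*

*Proof.* See Appendix B. ∎

By the Borel–Cantelli lemma, these bounds hold almost surely for all large integers $T$. Since one rotation $Q$ serves the whole interval, the heading accumulated since time zero is estimated with vanishing error, although there is no magnetometer.

Part (ii) concerns the observer with $\hat v$ in place of $\hat p$ in (5). It applies to a vehicle of bounded speed that travels arbitrarily far.

**Corollary 1 (Position).** *Consider the bias model under Assumptions 1 and 2. Let $\langle f\rangle_T$ be the mean of $f$ over $[T-\sqrt T,T]$. Suppose $\langle p_0\rangle_T$ converges, as it does for periodic or almost periodic $p_0$. Then almost surely $\langle p\rangle_T$ has a limit $\bar p$, and the observer satisfies, along integers $T$,*
$$\hat R(0)^\top\big(\hat p(T)-\langle\hat p\rangle_T\big)-R(0)^\top\big(p(T)-\bar p\big)\to0 .$$

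*Proof.* Hoeffding's inequality and the Borel–Cantelli lemma show that $\langle\xi\rangle_T$ converges. By (7),
$$\hat p(T)-\langle\hat p\rangle_T=Q\big(p(T)-\langle p\rangle_T\big)+O\big(\sqrt{T\delta_1(T)}\big),$$
and $T\delta_1(T)\to0$. By (6), $\hat R(0)^\top Q\to R(0)^\top$. ∎

For such motions all fifteen navigation states are estimated from the IMU alone, apart from four constants: $\bar p$ and the initial heading.

**Corollary 2 (Noise).** *Under Assumptions 1 and 2, let $z=u+b+e$, where $e$ is any measurable signal with $\|e\|\le\epsilon$. Consider a window $[s,s+T]$, with $s$ an integer and $T=\lfloor\epsilon^{-1/3}\rfloor$. For $k$ large and $\epsilon$ small, $k$-feasible pairs of the bias model exist on the window. With probability at least $1-C\epsilon$, their errors are at most, up to powers of $\log(1/\epsilon)$,*
$$C\epsilon^{5/6}\ \text{in } b_\omega,\qquad C\epsilon^{1/2}\ \text{in } b_a\text{ and }\gamma,\qquad C\epsilon^{1/4}\ \text{in } w .$$
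*The constants do not depend on $s$.*

*Proof.* Removing $e$ from the input changes a solution of (1) by at most $C\epsilon T$ in attitude, $C\epsilon T^2$ in velocity and $C\epsilon T^3\le C$ in position. Hence the true bias and initial state are feasible for large $k$. Moreover, every $k$-feasible pair gives a noise-free pair that is feasible for a larger fixed radius. Apply Theorem 2(i) to the latter. ∎

### 4.3 Observability Analysis

#### 4.3.1 Arbitrary Sensor Distortions

Theorem 1 rests on the following rigidity property. Here $\Psi=F\circ\Phi$ is the distortion that remains after calibration.

**Theorem 3.** *Under Assumptions 1 and 2, the following holds almost surely, simultaneously for all continuous injective maps $\Psi:\mathbb R^6\to\mathbb R^6$. Suppose (1) with input $\Psi(u(t))$ has a solution on $[0,\infty)$ with bounded position. Then there are $O\in\mathbb{SO}(3)$ and $\lambda=\pm1$ such that*
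$$\Psi(\omega,a)=(O\omega,\lambda Oa)$$
*at every limit point $(\omega,a)$ of $u(t)$ as $t\to\infty$.*

*Proof.* See Appendix C. ∎

By (4), all these maps do preserve boundedness, so the list is exact. No differentiability of $\Psi$ is assumed.

The proof starts from the fact that a bounded reconstruction is determined by the past alone, and also by the future alone. Its gravity and velocity are therefore functions of the present true state. This forces $\Psi$ to respect the Lie brackets of (1).

#### 4.3.2 Constant Biases

The exponents in (6), and in its version for bounded speed, cannot be improved.

**Proposition 1.** *Let $p_0=0$, $R_0=I$, $b=0$, $k=2$ and $\kappa>0$. Put $j=1$ in case (i) of Theorem 2 and $j=0$ in case (ii). With probability tending to one, the hypotheses of that case are met by:*

*(a) a pair whose accelerometer bias error and tilt error are of order $T^{-j-1/2-\kappa}$;*

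*(b) a pair with $\|\tilde b_\omega\|=T^{-j-3/2-\kappa}$.*

*Proof.* See Appendix D. ∎

#### 4.3.3 Exceptional Motions

Some condition on the motion is necessary, even if aiding sensors are added.

**Proposition 2.** *Let $B>0$, and let the magnetic field be a non-vertical unit vector $m$. There are two smooth periodic motions, with the same initial attitude and gyro biases $\mp Bm$, and a smooth periodic matrix $C_p(t)$, such that:*

- *the gyro, accelerometer and magnetometer readings coincide, as do the outputs $C_p(t)p$;*
- *the integral of $C_p^\top C_p$ over a period is positive definite;*
- *$\|m\times Ra\|$ is bounded away from zero.*

*Proof.* Identify $m^\perp$ with $\mathbb C$, so that rotation about $m$ by $\theta$ is multiplication by $e^{\mathrm i\theta}$ and the projection of $ge_3$ is a real number $g_\perp>0$. Set
$$R_\pm=e^{\pm Bt[m]_\times},\qquad p_\pm=\pm m+\frac{g_\perp}{B^2}\Big(\tfrac14e^{\pm2\mathrm iBt}-\mathrm ie^{\pm\mathrm iBt}\Big).$$
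With biases $\mp Bm$, both gyros read zero. Both magnetometers read $m$. Both accelerometers read
$$a=-g(e_3^\top m)m+g_\perp(\mathrm i-2\cos Bt),$$
so $\|m\times R_\pm a\|\ge g_\perp$.

The difference $d=p_+-p_-$ has component $2m$ along $m$ and a non-constant component in $m^\perp$. Thus $C_p=I-dd^\top/\|d\|^2$ is smooth and annihilates $d$. No fixed nonzero vector lies in its kernel at all times. ∎

Both motions satisfy Assumptions 1–3 of Berkane et al. (2021) and the excitation condition of their Lemma 1. No observer converges on both. Their Theorem 1, as stated in arXiv:2006.14056, therefore fails for general time-varying $C_p$. Its proof uses Riccati bounds that are uniform in the high-gain parameter. Such bounds hold for constant $C_p$ of rank three, but they do not follow from persistent excitation.

## 5 Conclusion

On randomly perturbed motions, boundedness alone is enough position information to calibrate an IMU and to estimate the velocity and the vertical. With noise-free data this holds for any bi-Lipschitz sensor distortion, up to unavoidable symmetries. For constant biases it holds at polynomial rates and tolerates bounded noise.

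The results have three limits. The perturbation must excite translation and rotation independently, which excludes exactly planar or exactly underactuated motion. The constants are not explicit and depend on the size of the perturbation. The observer is a batch search, and we do not give a recursive one with the same guarantees.

## Appendix A: Proof of Theorem 1

Work on the event of Theorem 3. Fix $k$ for which the true pair is always feasible. It suffices to show that every sequence $T_l\to\infty$ has a subsequence along which $\mathcal E_\ell\to0$.

Let $(F_l,\hat x_l)$ be the returned pairs. Their positions and accelerations are uniformly bounded, and by (F1) so are their velocities. Along a subsequence, $F_l\to F\in\mathcal F_k$ and $\hat x_l(0)$ converges. The limiting solution has input $F(\Phi(u))$, and its position is bounded by $k$ on $[0,\infty)$.

Theorem 3, applied to $\Psi=F\circ\Phi$, gives $O$ and $\lambda$. Since $u$ is bounded,
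$$\sup_{[T_l/2,\,T_l]}\|\hat u_l-(O\omega,\lambda Oa)\|\to0 .$$

Let $x^\sharp$ be given by (4), fix $L\ge\ell$, and put $Q_l=\hat R_l(T_l)R^\sharp(T_l)^\top$. On $[T_l-L,T_l]$ we have $\hat R_l=Q_lR^\sharp+o(1)$. There, the function $d=\hat p_l-Q_lp^\sharp$ satisfies $\|d\|\le2k$ and $\ddot d=g(e_3-Q_le_3)+o(1)$. By (F1),
$$g\|e_3-Q_le_3\|\le32k/L^2+o(1),\qquad \|\dot d\|\le16k/L+o(1).$$
Up to $o(1)$, the left-hand sides equal $\|\hat\gamma-\lambda O\gamma\|$ and $\|\hat w-\lambda Ow\|$. Since $L$ is arbitrary, $\mathcal E_\ell(T_l)\to0$. ∎

## Appendix B: Proof of Theorem 2

Write $(\beta,\alpha)=(\tilde b_\omega,\tilde b_a)$, a point of the ball of radius $2k$ in $\mathbb R^6$. Put $j=1$ in case (i) and $j=0$ in case (ii).

### B.1 A statistic that removes the initial state

Fix a nonzero $\varphi\in C_c^\infty(0,1)$. On a block $[s,s+n]$ with integer ends, let $\varphi_l(t)=\varphi^{(l)}((t-s)/n)$. Let $G$ solve $\dot G=G[R\beta]_\times$ with $G(s)=I$, and define
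$$S=\int_s^{s+n}\varphi_1\,G\,(\ddot p-ge_3+R\alpha)\,dt .$$
For fixed $(\beta,\alpha)$, the vector $S$ depends only on the perturbations in the block. Disjoint blocks therefore give independent vectors.

The matrix $\hat RR^\top$ solves the same equation as $G$. Since $\int\varphi_1=0$,
$$\hat R(s)R(s)^\top S=\int\varphi_1\ddot{\hat p}=-\frac1n\int\varphi_2\hat v=\frac1{n^2}\int\varphi_3\hat p .$$
Hence the hypotheses of the theorem imply
$$\|S\|\le Cn^{-j}\quad\text{on every block in }[0,T]. \tag{8}$$

### B.2 Two anti-concentration bounds

**Lemma 1.** *There are $\theta,\epsilon_0,n_0>0$ with the following property. If $n\ge n_0$, $n\|\beta\|\le\epsilon_0$ and $\sigma=n\|\beta\|+\|\alpha\|$, then $\mathbb P(\|S\|<\theta\sqrt n\,\sigma)\le\frac12$.*

*Proof.* We may assume $\sigma>0$ and $\epsilon_0\le1$. Condition on $\xi$. Put
$$f=ng\varphi_0\,(R\beta)\times e_3+\varphi_1R\alpha,$$
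so that $\|f\|\le C\sigma$. Integration by parts gives $S=M+E$, where
$$M=\int f,\qquad E=\int(G-I)f-\int\Big(\tfrac1n\varphi_2Gv+\varphi_1G\big((R\beta)\times v\big)\Big).$$

We have $\|G-I\|\le\epsilon_0$. Changing $\eta$ on one unit interval changes $R$ only there, and changes $G$ by at most $2\|\beta\|$ everywhere. The first integral in $E$ thus changes by at most $C\epsilon_0\sigma$. Since $v$ is bounded, the second changes by at most $C\|\beta\|\le C\sigma/n$. By (F4),
$$\operatorname{Var}E\le Cn\sigma^2(\epsilon_0+1/n)^2 . \tag{9}$$

Next we claim that, for some $c>0$, all $i$ and all $x,y\in\mathbb R^3$,
$$\operatorname{Var}\int_i^{i+1}\big((Rx)\times e_3+Ry\big)\,dt\ \ge\ c\,(\|x\|^2+\|y\|^2). \tag{10}$$
The variance is continuous in $(x,y)$ and in the segment of $R_0$. That segment ranges in the compact set of $c_0$-Lipschitz curves in $\mathbb{SO}(3)$. It therefore suffices to show that zero variance implies $x=y=0$.

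By full support, zero variance makes the integral constant on $\mathcal D_2$. Its first variation at $\eta=0$ then vanishes. With $X=R_0(t)x$ and $Y=R_0(t)y$, this gives
$$(\eta\times X)\times e_3+\eta\times Y=0\qquad\text{for all }\eta\in\mathbb R^3 .$$
The $e_3$-component gives $Y=Y_3e_3$. Taking $\eta=e_3$ gives $X=X_3e_3$. Taking $\eta=e_1$ gives $X_3e_1+Y_3e_2=0$. This proves (10).

Now $M$ is a sum of $n$ independent terms of norm at most $C\sigma$. Up to $O(\sigma/n)$, the $i$-th term is the integral in (10) with $x=ng\varphi_0(i)\beta$ and $y=\varphi_1(i)\alpha$. Hence $\operatorname{Var}M\ge n\sigma^2/C$ for large $n$. By (F3), (9) and Chebyshev's inequality,
$$\mathbb P(\|S\|<\theta\sqrt n\,\sigma)\le C(\theta+n^{-1/2})+C(\epsilon_0+1/n)^2/\theta^2 .$$
Choose $\theta$ first, then $\epsilon_0$ and $n_0$. ∎

**Lemma 2.** *For each $r>0$ there are $\theta_r,n_r>0$ such that $\mathbb P(\|S\|<\theta_r\sqrt n)\le\frac12$ whenever $n\ge n_r$ and $r\le\|\beta\|\le2k$.*

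*Proof.* Condition on $\eta$, which fixes $R$ and $G$. Then $S$ is a constant plus the sum of the independent bounded terms
$$\int_i^{i+1}\varphi_1G\ddot\xi=\varphi_1(i)\int_i^{i+1}G\ddot\xi+O(1/n).$$

Suppose $\int_i^{i+1}G\ddot\xi$ had zero variance. By full support it would vanish on all of $\mathcal D_1$, so $G$ would be affine in $t$ on that interval. Since $\mathbb{SO}(3)$ lies on a sphere, $G$ would be constant. This contradicts $\beta\neq0$.

The data $G(i)$, $\beta$ and the uniformly Lipschitz segment of $R$ range in a compact set. The variance is thus bounded below by a positive constant depending on $r$. The lemma follows from (F3). ∎

### B.3 All biases at once

Take a $T^{-5}$-net of the ball of radius $2k$, with at most $CT^{30}$ points. The map $(\beta,\alpha)\mapsto S$ is $Cn^2$-Lipschitz. By (8), the net point $(\beta',\alpha')$ nearest to $(\beta,\alpha)$ satisfies
$$\|S\|\le C_1n^{-j}\quad\text{on every block in }[0,T], \tag{11}$$
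for a constant $C_1$.

Fix an integer $n_*\ge n_0$ with $\theta\sqrt{n_*}\,\epsilon_0/2>C_1$, and put $r=\epsilon_0/n_*$. Let $N=\lfloor T/(34\log_2T)\rfloor$. Take $T_0$ so large that $N\ge\max(n_*,n_r)$ and $\theta_r\sqrt N>C_1$ for $T\ge T_0$.

For each $n\le N$ there are at least $34\log_2T-1$ disjoint blocks of length $n$ in $[0,T]$. Apply a union bound over $n$ and the net. With probability at least $1-CT^{-3}$, whenever a net point and a length $n\le N$ meet the hypotheses of Lemma 1 or Lemma 2, some block has $\|S\|$ at least as large as the threshold in that lemma. We work on this event.

Lemma 2 with $n=N$, together with (11), gives $\|\beta'\|<r$.

Suppose that $N\|\beta'\|>\epsilon_0$. Then $n=\lfloor\epsilon_0/\|\beta'\|\rfloor$ lies in $[n_*,N]$ and satisfies $\epsilon_0/2\le n\|\beta'\|\le\epsilon_0$. Lemma 1 gives a block with $\|S\|>C_1$, which contradicts (11).

So $N\|\beta'\|\le\epsilon_0$, and Lemma 1 with $n=N$ yields
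$$\theta\sqrt N\,\big(N\|\beta'\|+\|\alpha'\|\big)\le C_1N^{-j}.$$
It follows that $T\|\beta\|+\|\alpha\|\le C\delta_j(T)$.

Finally, let $Q_0=\hat R(0)R(0)^\top$. Then $\|\hat R-Q_0R\|\le T\|\beta\|$ on $[0,T]$, and $d=\hat p-Q_0p$ satisfies
$$\ddot d=g(e_3-Q_0e_3)+O(\delta_j).$$
In case (i), $d$ is bounded, and (F1) gives $\|e_3-Q_0e_3\|\le C\delta_1$ and $\|\dot d\|\le C\sqrt{\delta_1}$. In case (ii), $\dot d$ is bounded, and integration over $[0,T]$ gives $\|e_3-Q_0e_3\|\le C\delta_0$. In both cases, replace $Q_0$ by a rotation $Q$ about $e_3$ with $\|Q-Q_0\|\le\|e_3-Q_0e_3\|$. ∎

## Appendix C: Proof of Theorem 3

Let $\mathcal H$ be the set of motions $h=(p_*,R_*)$ on $\mathbb R$ that are limits of integer shifts of the nominal motion, as the shift tends to $+\infty$. Convergence is locally uniform in $C^2\times C^1$. By the Arzelà–Ascoli theorem, $\mathcal H$ is nonempty and compact. It is invariant under integer shifts.

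An *$h$-motion* is obtained by perturbing $h$, as in Assumption 1, with any two-sided sequence in $\mathcal D_1\times\mathcal D_2$. A *reconstruction* of a motion with input $u$ is a solution of (1) with input $\Psi(u)$ and bounded position.

**Step 1: every $h$-motion has a reconstruction.** Fix $h$, an integer $N$, and perturbations on $[-N,N]$. Choose shifts, more than $2N$ apart, along which the nominal motion tends to $h$. At each of them, the random perturbations fall within a prescribed distance of the given ones with the same positive probability. These events are independent, so almost surely infinitely many occur.

Apply this to a countable dense set of data. We obtain an event of probability one, independent of $\Psi$, with the following property. The input of every $h$-motion is, on every bounded interval, an $L^1$ limit of shifts of the actual input.

Now let $\Psi$ be as in the theorem. Inputs are bounded and $\Psi$ is continuous, so their images also converge in $L^1$. The given solution has bounded position and, by (F1), bounded velocity. A subsequence of its shifts therefore converges on each bounded interval. A diagonal argument yields a reconstruction on $\mathbb R$.

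**Step 2: the reconstructed $\varsigma$ is a function of the true state.** Consider two solutions of (1) with the same input and bounded positions on a half-line. There $R_2=QR_1$ with $Q$ constant, and $p_2-Qp_1$ is a bounded polynomial with second derivative $g(e_3-Qe_3)$. So $Qe_3=e_3$ and $v_2=Qv_1$. The two solutions thus have the same $\varsigma$ on the half-line.

Fix $h$, and suppose two $h$-motions have the same state at time $t$. The past of the first followed by the future of the second is again an $h$-motion. Its reconstruction shares $\varsigma$ with that of the first on $(-\infty,t]$, and with that of the second on $[t,\infty)$. All three therefore agree at $t$.

Hence there is a map $\Lambda$, with values in $\mathcal M=g\mathbb S^2\times\mathbb R^3$, such that every reconstruction $x'$ of every $h$-motion $x$ satisfies
$$\varsigma(x'(t))=\Lambda(t,x(t)).$$

**Step 3: $\Lambda$ is smooth and relates the vector fields.** Let $\mathcal U$ be the set of inputs given by (2), with some $h\in\mathcal H$ in place of the nominal motion, at a time $\tau\in(0,1)$, for values
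$$\|\eta\|<\rho\min(\tau,1-\tau),\qquad\|\dot\eta\|<\rho,\qquad\|\ddot\xi\|<\rho. \tag{12}$$
The closure of $\mathcal U$ contains the inputs of all $h$-motions and all limit points of the actual input.

Fix $\bar u\in\mathcal U$, with its data $h,\tau,\eta$. Let $\bar x=(p_*,\dot p_*,e^{[\eta]_\times}R_*)(\tau)$. An $h$-motion passes through $(\tau,\bar x)$: take $\xi=0$ and a tent-shaped attitude perturbation, whose slopes are below $\rho$. By adding small piecewise cubic corrections to $\xi$ and piecewise linear ones to $\eta$, we reach every point of a small connected neighbourhood $\mathcal N$ of $(\tau,\bar x)$.

Shrink $\mathcal N$ and choose an open ball $\mathcal B$ around $\bar u$ so that, on $\mathcal N$, every input in $\mathcal B$ corresponds to $\|\dot\eta\|,\|\ddot\xi\|<\rho$. Any arc in $\mathcal N$ with a constant input in $\mathcal B$ then extends, at both ends, to an $h$-motion.

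The vector field of (1) on $(t,p,v,R)$ is $Z+Y_u$, where
$$Z=(1,v,ge_3,0),\qquad Y_u=(0,0,Ra,R[\omega]_\times).$$
Its image under $\varsigma$ is $\bar Z+\bar Y_u$, where
$$\bar Z=(0,\gamma),\qquad \bar Y_u=(\gamma\times\omega,\ w\times\omega+a).$$
Let $[u,u']=(\omega\times\omega',\ \omega\times a'-\omega'\times a)$ be the bracket of $\mathfrak{se}(3)$. Direct computation gives
$$\begin{aligned}[Y_u,Y_{u'}]&=Y_{[u,u']},& [Z,Y_u]&=(0,-Ra,0,0),\\ [\bar Y_u,\bar Y_{u'}]&=\bar Y_{[u,u']},& [\bar Z,\bar Y_u]&=0 .\end{aligned} \tag{13}$$
Thus the fields $Z+Y_u$, $u\in\mathcal B$, and their brackets span all ten dimensions.

By Step 2, $\Lambda$ maps the integral curves of $Z+Y_u$ in $\mathcal N$ to those of $\bar Z+\bar Y_{\Psi(u)}$. Its composition with a submersion from (F2) is therefore a composition of smooth flows. So $\Lambda$ is smooth on $\mathcal N$, and
$$d\Lambda\,(Z+Y_u)=(\bar Z+\bar Y_{\Psi(u)})\circ\Lambda\qquad(u\in\mathcal B). \tag{14}$$

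**Step 4: $\Psi$ is affine on $\mathcal B$.** For $u_1,u_2\in\mathcal B$, put
$$\Delta=(\Delta_\omega,\Delta_a)=\Psi(u_1)+\Psi(u_2)-2\Psi\big(\tfrac{u_1+u_2}2\big).$$
The left side of (14) is affine in $u$, so $\bar Y_\Delta$ vanishes on $\Lambda(\mathcal N)$. Writing $\Lambda=(\gamma',w')$, this means
$$\gamma'\times\Delta_\omega=0,\qquad w'\times\Delta_\omega+\Delta_a=0.$$

Suppose $\Delta_\omega\ne0$. Then $\gamma'$ is constant on $\mathcal N$. By (14), the first component of $\Psi(u)$ is parallel to $\gamma'$ for all $u\in\mathcal B$. So $\Psi$ maps a six-dimensional ball continuously and injectively into a four-dimensional space, contrary to invariance of domain.

Hence $\Delta_\omega=0$, and then $\Delta_a=0$. By continuity and injectivity, $\Psi(u)=Lu+b_*$ on $\mathcal B$, with $L$ invertible.

**Step 5: $\Psi$ is an automorphism of $\mathfrak{se}(3)$ on $\mathcal B$.** By (14), $\Lambda$ relates $Y_u$ to $\bar Y_{Lu}$ for every $u\in\mathbb R^6$, and $Z$ to $\bar Z+\bar Y_{b_*}$. The fields $\bar Y_u$ span the tangent spaces of $\mathcal M$, so $\Lambda(\mathcal N)$ is open. A field $\bar Y_u$ that vanishes on an open set has $u=0$.

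Brackets of related fields are related. Using (13), and in particular $[Z,Y_{(\omega,0)}]=0$, we obtain
$$L[u,u']=[Lu,Lu'],\qquad [b_*,L(\omega,0)]=0\quad\text{for all }\omega .$$
Thus $L^{-1}b_*$ commutes with every $(\omega,0)$, which forces $b_*=0$.

The automorphism $L$ preserves the radical $\{0\}\times\mathbb R^3$. It induces an automorphism of $(\mathbb R^3,\times)$, that is, a rotation $O$. Write $L(\omega,a)=(O\omega,\,O(L_1a+L_2\omega))$. Preservation of brackets gives $L_1(\omega\times a)=\omega\times L_1a$, so $L_1=\lambda I$. It also shows that $L_2$ is a derivation of the cross product, so $L_2\omega=\omega\times q$ for some $q\in\mathbb R^3$. Therefore, on $\mathcal B$,
$$\Psi(\omega,a)=\big(O\omega,\ O(\lambda a+\omega\times q)\big). \tag{15}$$

**Step 6: one formula holds on all of $\mathcal U$.** A map that is affine near each point of a connected set agrees there with a single affine map. For fixed $(h,\tau)$ the set (12) is convex, so one formula holds for all the corresponding inputs. These include the open ball of radius $\rho$ about the input of $h$ at time $\tau$.

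The centres of these balls are dense in the set of limit points of the nominal input. That set is connected, being the limit set of a bounded continuous curve. Hence the formula is the same for all $(h,\tau)$. By continuity, (15) holds on the closure of $\mathcal U$.

**Step 7: $q=0$ and $\lambda=\pm1$.** By (15), a reconstruction of an $h$-motion has $R'=QRO^\top$ with $Q$ constant. Since $R(\omega\times q)=\dot Rq$,
$$\frac{d^2}{dt^2}\Big(Q^\top p'-\lambda p-\int_0^tRq\Big)=g(Q^\top e_3-\lambda e_3). \tag{16}$$
So $\int_0^tRq$ differs from a polynomial by a bounded function on $\mathbb R$.

Apply this to $h$ itself and to an $h$-motion that is unperturbed for $t<0$. The difference $\int_0^t(R-R_*)q$ vanishes for $t<0$, so the associated polynomial is constant. The difference is therefore bounded on $\mathbb R$.

For $i=1,2,3$ and small $\epsilon>0$, use the perturbation $\eta(t)=\epsilon\sin^2(\pi t)\,(R_*q)\times e_i$ for $t\ge0$. Call the resulting attitude $R_i$. Then, uniformly in $t\ge0$,
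$$\sum_{i=1}^3e_i^\top(R_i-R_*)q=2\epsilon\|q\|^2\sin^2(\pi t)+O(\epsilon^2).$$
The integral of the left side is bounded for every small $\epsilon$, so $q=0$.

The function differentiated in (16) is now bounded. Hence $Q^\top e_3=\lambda e_3$, and $\lambda=\pm1$. ∎

## Appendix D: Proof of Proposition 1

Let $\bar R=\mathbb E\int_0^1R\,dt$. Since $\|\eta\|\le\frac12$, we have $\|\bar R-I\|\le\frac12$, so $\bar R$ is invertible. Put $W(t)=\int_0^t(R-\bar R)$. By Kolmogorov's maximal inequality, $\sup_{[0,T]}\|W\|\le T^{(1+\kappa)/2}$ with probability tending to one.

The true position and velocity have norm at most one and vanish at $t=0$. Take $\hat p(0)=\hat v(0)=0$. It suffices to arrange that $\hat v-Qv=o(T^{-j})$ uniformly on $[0,T]$, for a constant rotation $Q$.

(a) Take $\beta=0$ and $\|\alpha\|=T^{-j-1/2-\kappa}$, with $\bar R\alpha\perp e_3$. Take $\hat R=QR$, where $Q^\top e_3$ is the direction of $ge_3-\bar R\alpha$. The tilt error is of order $\|\alpha\|$, and
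$$Q^\top\ddot{\hat p}-\ddot p=(R-\bar R)\alpha+O(\|\alpha\|^2).$$
Hence $Q^\top\hat v-v=W\alpha+O(T\|\alpha\|^2)=o(T^{-j})$.

(b) Take $\alpha=0$ and $\|\beta\|=T^{-j-3/2-\kappa}$, with $\bar R\beta$ parallel to $e_3$. Let $\hat R(0)=I$. Then
$$G:=\hat RR^\top=I+[t\bar R\beta+W\beta]_\times+O(T^2\|\beta\|^2),$$
and $\ddot{\hat p}-\ddot p=(G-I)\dot v-g(G-I)e_3$. By integration by parts, the first term has integral $O(T\|\beta\|)$. The second has integral $O(T^{(3+\kappa)/2}\|\beta\|+T^3\|\beta\|^2)$. Both are $o(T^{-j})$. ∎
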